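# The trade-off between size and binary variables in formulations of the generalized minimum spanning tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized minimum spanning tree (GMST) problem asks for a cheapest tree through exactly one node from each of $m$ clusters of an $n$-node graph. It is NP-hard on trees, and Pop, Kern and Still gave a polynomial-size mixed 0–1 formulation with $\binom m2$ binary variables. We study formulations that are valid for all edge costs and have $2^s\,\mathrm{poly}(n)$ inequalities, where $s\ge1$. If $m/s$ grows faster than every power of $\log m$, then $(1+o(1))\,m\log_2(m/s)$ binary variables are sufficient and, in the worst case, necessary. The lower bound uses no complexity assumption and holds on trees of depth two.

*Keywords:* Combinatorial optimization; Generalized minimum spanning tree problem; Mixed 0–1 formulations; Extension complexity

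## 1. Introduction

In the generalized minimum spanning tree (GMST) problem, the nodes of a graph are grouped into $m$ clusters. One representative must be chosen from each cluster, and the representatives must be joined by a tree of least cost.

The problem is due to Myung, Lee and Tcha [12], who established its NP-hardness. Pop [13] showed that it remains NP-hard when the graph is a tree; see also [14, Theorem 1].

Several integer programming formulations are compared by Feremans, Labbé and Laporte [5]. Pop, Kern and Still [14] proved that a linear program solves the problem once it is known which pairs of clusters are joined. Their *local-global formulation* therefore has polynomial size and only $\binom m2$ binary variables, however large the clusters are.

Lower bounds on the number of integer variables were obtained for other problems by Hildebrand, Weismantel and Zenklusen [7] and by Cevallos, Weltge and Zenklusen [4]. The latter prove that subexponential formulations of the matching, cut and traveling salesman polytopes on $N$ nodes need $\Omega(N/\log N)$ integer variables. Their method converts a mixed formulation into a single approximate linear one. It cannot give more than $O(m)$ for the set partitioning polytopes used below, which have linear formulations of size $2^{O(m)}$.

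We sharpen both results of [14]. We reduce the number of binary variables to $(1+o(1))\,m\log_2 m$, and further to about $m\log_2(m/s)$ when the size may grow by a factor $2^s$. We then prove an unconditional form of hardness on trees, which matches this trade-off, including the leading constant, whenever $m/s$ grows faster than every power of $\log m$. Unlike the bounds in [4,7], ours concerns binary variables and does not cover unbounded integer variables.

## 2. Definition and formulation complexity of the GMST problem

An instance consists of a graph $G=(V,E)$ with $n$ nodes and a partition of $V$ into clusters $V_1,\dots,V_m$, with no edge inside a cluster. A *generalized spanning tree* is a tree of $G$ with exactly one node in every cluster. Let $P(G)\subseteq\mathbb R^E$ be the convex hull of the incidence vectors of these trees.

A *formulation* of a polytope $P$ is a linear system in variables $(x,w)$, some of which are required to be binary, such that $P$ is the convex hull of the $x$-parts of its solutions. Its *size* is its number of inequalities. The *extension complexity* $\operatorname{xc}(P)$ is the least size of a formulation without binary variables. It does not increase under linear maps or when equations are added. All logarithms have base 2.

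**Theorem 1.**

(a) *For $m\ge4$ and $1\le s\le m$, every polytope $P(G)$ has a formulation of size $O(2^sn^3)$ whose number of binary variables is at most*
$$m\log(m/s)+O(m\log\log m).$$

(b) *Fix an integer $d\ge3$. For every sufficiently large $m$ there is a tree $G$ of depth two, with $m$ clusters and at most $m^d$ nodes, with the following property. For $1\le s\le m$, the number of binary variables in any formulation of $P(G)$ of size at most $2^s$ is at least*
$$\Big(1-\frac2d\Big)\,m\log(m/s)-O(m\log\log m).$$
*The implied constant may depend on $d$, but not on $s$.*

Let $b(m,s)$ be the least number of binary variables that suffices for all instances with $m$ clusters when size $2^sn^4$ is allowed. Apply (b) with $s+4d\log m$ in place of $s$ and with $d$ arbitrarily large. Together with (a), this gives
$$b(m,s)=(1+o(1))\,m\log(m/s)\qquad\text{if } s\ge1\text{ and }\frac{\log(m/s)}{\log\log m}\to\infty .$$
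The same holds with any larger fixed power of $n$. In particular, $b(m,m^\sigma)=(1-\sigma+o(1))\,m\log m$ for each fixed $0\le\sigma<1$.

Part (a) is proved in Section 3. Part (b) is reduced in Section 4 to a statement about set partitions, which is proved in Section 5.

## 3. Mixed integer programming formulations

We write $z(X)=\sum_{v\in X}z_v$, and $x(X,Y)$ for the sum of $x$ over the edges between $X$ and $Y$. Let $T$ be a tree whose nodes are some of the cluster indices. The polytope $P_{local}(T)$ consists of the nonnegative vectors $(x,z)$, supported on the edges and nodes among these clusters, that satisfy
$$z(V_k)=1,\qquad x(V_k,V_l)=\begin{cases}1&kl\in E(T),\\0&\text{otherwise,}\end{cases}\qquad x(\{v\},V_l)\le z_v$$
for all nodes $k$ of $T$, all other nodes $l$ of $T$, and all $v\in V_k$.

By [14, Proposition 2], this polytope is integral. Its vertices are thus the generalized spanning trees of these clusters that join them according to $T$.

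The local-global formulation replaces $T$ by a binary vector $y$ in the spanning tree polytope of the $m$ clusters. That polytope is described by $O(m^3)$ inequalities [18]. The description includes variables $\lambda_{ij}\ge0$, indicating that $j$ is the parent of $i$ when the root is 1, with
$$y_{ij}=\lambda_{ij}+\lambda_{ji},\qquad \lambda_{1j}=0,\qquad \sum_j\lambda_{ij}=1\quad(i\ne1).$$

A first saving comes from the standard logarithmic encoding; see [17]. Give the clusters distinct codes $\gamma(j)\in\{0,1\}^{\lceil\log m\rceil}$. Instead of requiring $y$ to be binary, require $\sum_j\lambda_{ij}\gamma(j)$ to be binary for each $i\neq1$. A convex combination of distinct binary vectors is binary only if one coefficient equals 1, so $\lambda$ and $y$ are still integral. This formulation has size $O(n^3)$ and $(m-1)\lceil\log m\rceil$ binary variables.

To save more, we let the binary variables describe only a division of the global tree into small subtrees. The shape of each subtree is left to the linear program, using Balas's description of the convex hull of a union of polytopes [2].

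Fix an integer $q\ge1$ and put $r=\lceil m/q\rceil$. Below, $T$ ranges over the rooted trees on at most $2q$ cluster indices in which 1 occurs only as the root, if at all. Let $o(T)$ be the root of $T$ and $Y(T)$ its set of other nodes. The indices $i=1,\dots,r$ receive distinct codes $\gamma'(i)\in\{0,1\}^{\lceil\log r\rceil}$. The system $(P_q)$ is

$$\theta_{iT}\ge0,\qquad \sum_T\theta_{iT}=1,\qquad (x^{iT},z^{iT})\in\theta_{iT}P_{local}(T),\tag{1}$$

$$x=\sum_{i,T}x^{iT},\qquad z(V_k)=1\ \ (\text{all }k),\qquad \sum_Tz^{iT}\le z\ \ (\text{all }i),\tag{2}$$

$$\alpha_{ik}=\sum_{T:\,k\in Y(T)}\theta_{iT},\qquad \sum_i\alpha_{ik}=1\qquad(k\ne1),\tag{3}$$

$$\sum_{T:\,o(T)=k}\theta_{iT}\le\sum_{j<i}\alpha_{jk}\qquad(\text{all }i,\ k\ne1),\tag{4}$$

$$\sum_i\alpha_{ik}\gamma'(i)\ \text{ binary}\ \ (k\neq1),\qquad \sum_T\theta_{iT}\gamma(o(T))\ \text{ binary}\ \ (\text{all }i).\tag{5}$$

The last condition in (1) means that the constants in the description of $P_{local}(T)$ are multiplied by $\theta_{iT}$.

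**Proposition 2.** *The system $(P_q)$ is a formulation of $P(G)$.*

**Proof.** Take a generalized spanning tree and root it in $V_1$. While at least $q$ edges remain, choose a lowest node with at least $q$ edges below it. Each branch below this node has at most $q$ edges, so some of these branches together have between $q$ and $2q-1$ edges. Remove them, keeping the node. Any edges left at the end form one more subtree.

We obtain at most $r$ subtrees. List them in reverse order of removal, and fill the list with copies of the one-node tree at the root. This defines a solution of (1)–(5).

Conversely, take any solution. By (3) and (5), all trees $T$ with $\theta_{iT}>0$ have the same root $o_i$ and the same set $Y(T)=Y_i$. The sets $Y_i$ partition $\{2,\dots,m\}$. By (4), $o_i\in\{1\}\cup Y_1\cup\dots\cup Y_{i-1}$.

Since every $P_{local}(T)$ is integral, $\sum_T(x^{iT},z^{iT})$ is the mean of a distribution $\mu_i$ on generalized spanning trees of the clusters in $\{o_i\}\cup Y_i$. On each of these clusters both sides of the last inequality in (2) sum to 1. Hence $\mu_i$ selects a node $v$ of such a cluster with probability $z_v$.

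Choose a node of $V_1$ according to $z$. For $i=1,\dots,r$, draw a tree from $\mu_i$ conditioned on containing the node already chosen in $V_{o_i}$. By induction that node has distribution $z$, so the $i$th tree has distribution $\mu_i$. The union of the trees is a generalized spanning tree with mean $x$. Thus $x\in P(G)$. $\square$

**Proof of Theorem 1(a).** Put $q=\lfloor s/(4\log m)\rfloor$. If $q<\log m$, then $\log s=O(\log\log m)$, and the formulation with $(m-1)\lceil\log m\rceil$ binary variables suffices.

Otherwise use $(P_q)$. The number of trees $T$ is at most
$$\sum_{j\le2q}\binom mjj^{j-1}=O((3m)^{2q})=O(2^s),$$
and each pair $(i,T)$ needs $O(n^2)$ inequalities. The number of binary variables is
$$(m-1)\lceil\log r\rceil+r\lceil\log m\rceil\le m\log(m/s)+O(m\log\log m).\qquad\square$$

## 4. A lower bound for the GMST problem on trees

Fix $d\ge3$, and let $\nu$ be a multiple of $d$ that is sufficiently large in terms of $d$. We call the elements of $\{1,\dots,\nu\}$ *points* and its $d$-element subsets *blocks*. A *partition* is a set of blocks covering each point exactly once. Let $\Pi$ be the convex hull of the incidence vectors of the partitions.

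**Proposition 3.** *Let $s\ge1$, and let $Q\subseteq\Pi$ be a polytope with $\operatorname{xc}(Q)\le2^s$. Then the number of partitions in $Q$ is at most*
$$(\nu s^{d-2})^{\nu/d}\,2^{O(\nu\log\log\nu)},$$
*where the implied constant depends only on $d$.*

**Proof of Theorem 1(b).** Let $\nu=d\lfloor(m-1)/d\rfloor$. The root of $G$ is a cluster by itself, and there is one cluster for each point. For every block, create a star with one node in the cluster of each of its $d$ points, and join the center of the star to the root by a *stem* edge. The remaining $m-1-\nu$ clusters are single nodes joined to the root. This tree has depth two and at most $m^d$ nodes.

A generalized spanning tree that uses an edge of a star also uses its stem. Equating each star variable with its stem variable therefore defines a face of $P(G)$. The projection of this face onto the stem variables is $\Pi$.

Consider a formulation of size at most $2^s$ with $k$ binary variables. Fix these variables in every possible way, add the equations of the face, and project. This gives at most $2^k$ polytopes $Q\subseteq\Pi$ with $\operatorname{xc}(Q)\le2^s$. Every vertex of $P(G)$ is the $x$-part of a solution, so every partition lies in one of them.

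The number of partitions is
$$\frac{\nu!}{(d!)^{\nu/d}(\nu/d)!}\ge(\nu^{d-1})^{\nu/d}\,2^{-O(\nu)}.$$
Proposition 3 now gives $k\ge(1-2/d)\,\nu\log(\nu/s)-O(\nu\log\log\nu)$. The theorem follows because $m-\nu\le d$. $\square$

## 5. Set partitions in polytopes of small extension complexity

To prove Proposition 3, we show that a polytope containing too many partitions has a section that projects onto a hard stable set polytope. We write $\mathrm{STAB}(H)$ for the stable set polytope of a graph $H$, and use four known results.

- **Hard graphs** (Göös, Jain and Watson [6]). There are $k$-node graphs $H$ of bounded degree with $\operatorname{xc}(\mathrm{STAB}(H))\ge2^{\Omega(k/\log k)}$.

- **Minors in expanders** (Kleinberg and Rubinfeld [9]). Call a $k$-node graph an *$\eta$-expander* if every set $X$ of at most $k/2$ nodes has at least $\eta|X|$ neighbors outside $X$. For all $\eta>0$ and $\Delta_0$ there is a $\kappa>0$ such that every sufficiently large $\eta$-expander of maximum degree at most $\Delta_0$ contains as a minor every graph with at most $k/\log^\kappa k$ nodes and edges.

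- **Sauer's lemma** [15]. If $X\subseteq\{0,1\}^t$ and $|X|>\sum_{i<k}\binom ti$, then $X$ takes all $2^k$ values on some set of $k$ coordinates.

- **Mixing of reversible chains** (see [10]). A reversible Markov chain $M$ of conductance $\Phi$ has second eigenvalue at most $1-\Phi^2/2$. If $\pi$ is its stationary distribution and all eigenvalues except the first have modulus at most $\lambda$, then $|M^j(u,v)/\pi(v)-1|\le\lambda^j/\min\pi$.

Several ideas below also have precedents. The passage to a subfamily is in the spirit of the container method [3,16]. Random walks in a subgraph of maximal density are used to find subdivisions in [8]. The second moment comparison between a random set and one with a planted subset follows [11]. Minors are used to transfer extension complexity bounds in [1].

Fix an absolute constant $\Delta_0$ such that, for all large $t$, some $t$-node graph $B_0$ of maximum degree at most $\Delta_0$ has an edge between any two disjoint sets of at least $t/100$ nodes. Random regular graphs of large constant degree have this property. Let $\kappa$ be the constant from [9] for $\eta=1/10$ and $\Delta_0$. Put
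$$\ell=\log\nu,\qquad t=\lceil s\ell^{\kappa+3}\rceil,\qquad \tau=t\ell^{200}.$$

Let $F$ be the family of partitions in $Q$, which we may assume is nonempty. For $F'\subseteq F$, let $C(F')$ be the set of blocks occurring in members of $F'$. Choose a nonempty $F_0\subseteq F$ that maximizes
$$|F_0|\big/|C(F_0)|^{\nu/\ell},$$
and write $C=C(F_0)$ and $N=|C|$. Since $|C(F)|\le\nu^d$,
$$|F|\le2^{d\nu}|F_0|\le2^{d\nu}\binom N{\nu/d}\le2^{d\nu}(3dN/\nu)^{\nu/d}.$$
If $N<\nu^2\tau^{d-2}\ell$, this proves Proposition 3. We therefore assume for the rest of the section that
$$N\ge\nu^2\tau^{d-2}\ell,\tag{6}$$
and derive a contradiction. As $N\le\nu^d$, assumption (6) implies $\tau<\nu$. Set
$$D=\frac N{4\nu}\ge\nu,\qquad \Delta=4\ell^3D,\qquad \beta=\frac{2\ell^3}{\tau}.$$

By the choice of $F_0$, every $F'\subseteq F_0$ with $|F'|\ge2^{-b}|F_0|$ satisfies
$$|C(F')|\ge N2^{-b\ell/\nu}\ge N(1-b\ell/\nu).\tag{7}$$

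**Lemma 4.** *To every $X\subseteq C$ one can assign a random subset $g(X)\subseteq X$, always contained in a member of $F$, so that*
$$\sum_{e\in C}\Pr[e\notin g(X\cup\{e\})]\le(|X|+1)\Delta\qquad\text{for all }X\subseteq C .$$

**Proof.** Call a block *popular* in $F'$ if it belongs to at least $|F'|/(2N)$ members of $F'$. Start with $F'=F_0$ and scan $X$ in uniformly random order. Accept a block if it is popular in $F'$, and in that case keep only the members of $F'$ containing it. Let $g(X)$ be the set of accepted blocks. The family $F'$ never becomes empty, so $g(X)$ lies in a member of $F$.

At every moment $|F'|\ge(2N)^{-|X|}|F_0|$. At least half the members of $F'$ consist only of popular blocks. Applying (7) to these members shows that the number of unpopular blocks in $C$ is at most
$$(|X|+1)\log(2N)\,\ell N/\nu\le(|X|+1)(d+1)\ell^2N/\nu .$$

For $e\notin X$, a random order of $X\cup\{e\}$ is obtained by inserting $e$ at a random position into a random order of $X$. The family $F'$ at that position does not depend on $e$. The last bound therefore also bounds the sum over $e\notin X$. The terms with $e\in X$ add at most $|X|$, and $\Delta=\ell^3N/\nu$. $\square$

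We next set up a random walk on blocks. Suppose that $K\subseteq C$ and that three points of each block of $K$ are *marked* in that block. Let $U$ be the set of points marked in some block, and let $\deg u$ count the blocks in which $u$ is marked.

A *step* from $u$ chooses one of these $\deg u$ blocks uniformly, and moves to one of its other two marks uniformly. Let $M$ be the transition matrix on $U$, and put
$$\pi(u)=\frac{\deg u}{3|K|},\qquad W_j(u,v)=\frac{M^j(u,v)}{\pi(v)}.$$
When the starting point has distribution $\pi$, every possible step $(u,e,v)$ has probability $1/(6|K|)$. Thus the walk is reversible, and the block used by a stationary step is uniform on $K$.

**Lemma 5.** *The set $K$ and the marks can be chosen so that:*

(i) *$\deg u\ge D$ and $M(u,v)\le\beta$ for all $u,v\in U$, and $|K|\ge D/\beta$;*

(ii) *$W_j\le\nu^2$ for all $j$, and $\frac12\le W_j\le\frac32$ for $j\ge\ell^{10}$.*

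**Proof.** Call a point *heavy* if it lies in more than $\Delta$ blocks of $C$. There are at most $d\nu/\ell^3$ heavy points. Group the members of $F_0$ by the blocks with which they cover the heavy points. There are at most $2^{d^2\nu/\ell^2}$ groups, so by (7) the largest group uses at least $(1-d^2/\ell)N$ blocks. At most $\nu$ of these contain a heavy point. Hence the set $C_1$ of blocks of $C$ without heavy points has size $(1-o(1))N$.

Call a pair of points *heavy* if it lies in more than $\Delta/\tau$ blocks of $C_1$. Each point is in at most $d\tau$ heavy pairs. Suppose that every triple in a block of $C_1$ contains a heavy pair. A maximal subset of this block without heavy pairs has one or two points, and every other point of the block forms a heavy pair with one of them. By (6) and $\tau<\nu$, the number of such blocks is at most
$$\nu(d\tau)^{d-1}+\nu^2(2d\tau)^{d-2}=o(N).$$
In each of the other blocks of $C_1$, mark a triple without heavy pairs. At least $N/2$ blocks are now marked.

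Let $a(X)$ count the marked blocks whose three marks lie in $X$. Choose a nonempty set $U$ maximizing $a(U)/|U|^{1+1/\ell}$, and let $K$ consist of the blocks counted by $a(U)$. Since $\nu^{1/\ell}=2$, we have $D':=|K|/|U|\ge D$. For $X\subseteq U$, maximality gives
$$a(X)\le D'|X|\,(|X|/|U|)^{1/\ell}.\tag{8}$$
Taking $X=U\setminus\{u\}$ shows that $\deg u\ge D$. Also $\deg u\le\Delta$, and $M(u,v)\le\Delta/(2D\tau)=\beta$. The rows of $M$ sum to 1, so $|U|\ge1/\beta$. This proves (i).

We have $\min\pi\ge D/(\Delta\nu)\ge\nu^{-2}$, which gives $W_j\le\nu^2$. If $|X|\le|U|/2$, then by (8) the number of blocks of $K$ with marks in both $X$ and $U\setminus X$ is at least
$$D|X|(1-2^{-1/\ell})\ge D|X|/(2\ell).$$
Each contributes $1/(3|K|)$ to the stationary flow out of $X$, while $\pi(X)\le\Delta|X|/(3|K|)$. The conductance is therefore at least $D/(2\ell\Delta)=1/(8\ell^4)$.

For a real function $f$ on $U$,
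$$\langle f,Mf\rangle_\pi+\tfrac12\langle f,f\rangle_\pi=\frac1{6|K|}\sum_{e\in K}\Big(\sum_{u\text{ marked in }e}f(u)\Big)^2\ge0,$$
so no eigenvalue is below $-1/2$. Consequently $|W_j-1|\le\nu^2\exp(-j/(128\ell^8))$, and (ii) follows. $\square$

Let $B$ be a simple graph of maximum degree at most three, and let $L=2\lceil\ell^{12}\rceil$. Form $\Gamma$ by subdividing each edge of $B$ with $L$ new nodes. These $L$ nodes are called a *thread*, and the nodes of $B$ are called *hubs*. Define a random map $\varphi:V(\Gamma)\to K$ in two stages.

1. Each hub independently receives a uniform block of $K$. Its three marks are put in random order and called its *ports*. Different threads at the hub use different positions in this order.
2. For each thread, independently, take a walk of $L$ steps from its port at one end, conditioned on finishing at its port at the other end. The nodes of the thread receive the blocks of these steps.

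By reversibility, the direction chosen for a thread does not matter. Adjacent nodes always receive intersecting blocks. Independently of $\varphi$, let $R\subseteq K$ contain each block independently with probability
$$p=192L^2\sqrt\beta/D<1 .$$

**Lemma 6.** *Suppose that $\Gamma$ has at most $t\ell^{13}$ nodes.*

(i) *Two adjacent nodes receive the same block with probability at most $3/D$.*

(ii) *For every stable set $I$ of $\Gamma$ and every $f\in I$,*
$$\Pr[\varphi(f)\notin g(\varphi(I)\cup R)]\le\ell^{-30}.$$

**Proof.** Given the hubs, the first $L/2+1$ steps of a thread, read from either end, have density at most $\max W_{L/2-1}/\min W_L\le3$ with respect to an unconditioned walk. An unconditioned step uses a specified block with probability at most $1/D$. This proves (i).

For (ii), the set $R$ serves to hide the blocks placed close to $f$, so that $\varphi(f)$ can be compared with an independent uniform block.

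Let $h$ be the hub nearest to $f$. Read each thread at $h$ starting from $h$, and drop its last node if that node belongs to $I$. Call the resulting paths *legs*. The last node of each leg lies outside $I$. The hub $h$ and the nodes of its legs are the *near* nodes; there are fewer than $4L$ of them.

Condition on the blocks, ports and steps of all other nodes. This fixes the final point $v_i$ of each leg, and the set $A'$ of blocks assigned to nodes of $I$ that are not near. All probabilities involving $\varphi$ in the rest of the proof are conditional.

*Step 1: the near blocks are spread out.* Let $J$ be a set of $j$ near nodes in $I\setminus\{f\}$. We claim that, for all blocks $e$ and $e_v$,
$$\Pr[\varphi(f)=e,\ \varphi(v)=e_v\text{ for all }v\in J]\le\frac{729}{|K|}\Big(\frac{6\sqrt\beta}{D}\Big)^{j}.\tag{9}$$

In the *free model*, the hub $h$ is chosen as before and its legs are independent unconditioned walks. Our conditional distribution is obtained from it by requiring the legs to end at the points $v_i$, dividing by one value of $W_L$ for each leg, and normalizing. By Lemma 5(ii), the free legs end at these points with probability at least $2^{-3}\prod_i\pi(v_i)$. Thus the conditional probability of an outcome is at most its free probability multiplied by $6^3/\prod_i\pi(v_i)$.

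In each leg, among the steps after the first $L/2$, choose a longest run of consecutive steps outside $J$. It is nonempty and lies beyond $f$. Sum over the possible steps in this run, and reverse the part of the leg that follows it. Suppose that the run has length $k$ and goes from $u$ to $u'$. By reversibility,
$$\frac{M^k(u,u')\Pr[\text{given steps from }u'\text{ to }v_i]}{\pi(v_i)}
=W_k(u,u')\Pr[\text{reversed steps from }v_i\text{ to }u'].$$
If $k\ge\ell^{10}$, then $W_k\le3/2$. Otherwise the leg contains $j_i\ge2\ell$ nodes of $J$, and $W_k\le\nu^2\le2^{j_i}$.

It follows that the left side of (9) is at most $729\cdot2^j$ times the probability of the same event in the *cut model*. That model consists of the hub with unconditioned walks from its ports, together with independent unconditioned walks from the points $v_i$. The node $f$ belongs to the part containing the hub.

In the cut model, first expose the hub and those initial steps from its ports that belong to $J\cup\{f\}$. Then expose the rest of the walks one at a time, leaving the walks from the points $v_i$ until last. The nodes of $J\cup\{f\}$ contribute the following factors.

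- The earliest of them receives a uniform block, by stationarity. It contributes $1/|K|$.
- If two initial steps from ports are prescribed, then $h\notin I$. Given the first port $u$ and the step from it, the second port has distribution $M(u,\cdot)$. The second step therefore contributes at most $3\beta/D$. A third prescribed initial step contributes at most $1/D$.
- Every other prescribed step immediately follows a step outside $I$. Whatever happened earlier, that preceding step ends in a mark of the prescribed block with probability at most $3\beta$. The contribution is at most $3\beta/D$.

The exceptional factor $1/D$ occurs at most once, and only if $j\ge2$. The product is thus at most $|K|^{-1}(3\sqrt\beta/D)^j$, which proves (9).

*Step 2: comparison with an independent block.* Let $A$ be the set of blocks assigned to the near nodes of $I\setminus\{f\}$. A union bound in (9) gives, for every $S\subseteq K$,
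$$\Pr[\varphi(f)=e,\ S\subseteq A]\le\frac{729}{|K|}\Big(\frac{24L\sqrt\beta}{D}\Big)^{|S|}.\tag{10}$$

Let $e^*$ be an independent uniform block of $K$. The density of $(R\cup A,\varphi(f))$ with respect to $(R,e^*)$ is
$$\Lambda(X,e)=|K|\sum_{A_1\subseteq X}p^{-|A_1|}\Pr[A=A_1,\ \varphi(f)=e].$$
Squaring and taking expectations yields
$$\mathbb E\,\Lambda(R,e^*)^2=|K|\sum_{e,A_1,A_2}p^{-|A_1\cap A_2|}\Pr[A=A_1,\varphi(f)=e]\Pr[A=A_2,\varphi(f)=e].$$
For fixed $e$ and $A_1$, group the sets $A_2$ according to $S=A_1\cap A_2$. There are at most $(4L)^j$ such sets $S$ of size $j$. By (10),
$$\mathbb E\,\Lambda(R,e^*)^2\le729\sum_{j\ge0}\Big(\frac{96L^2\sqrt\beta}{Dp}\Big)^j=1458 .$$

Put $\psi(X,e)=\Pr[e\notin g(X\cup A'\cup\{e\})]$, where the probability is over $g$. Lemmas 4 and 5(i) give
$$\mathbb E\,\psi(R,e^*)\le\frac{(p|K|+t\ell^{13})\Delta}{|K|}\le4\ell^3\big(192L^2\sqrt\beta+t\ell^{13}\beta\big)=O(\ell^{-71}).$$
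The conditional probability of the event in (ii) is $\mathbb E[\Lambda(R,e^*)\psi(R,e^*)]$. Since $0\le\psi\le1$, the Cauchy–Schwarz inequality bounds it by $(1458\,\mathbb E\psi)^{1/2}\le\ell^{-30}$. This holds for every conditioning. $\square$

Lemma 6 places almost all of any given stable set inside a partition of $F$. It remains to choose $B$ so that its hardness survives these small losses.

**Proof of Proposition 3.** Assume (6), and take the $t$-node graph $B_0$ fixed above. Replace each node $a$ of $B_0$ by a *chain*, that is, a path of $4\Delta_0$ hubs labeled alternately $+$ and $-$. For every edge $ab$ of $B_0$, add three *links* between the chains of $a$ and $b$. These are edges with end labels $(+,+)$, $(+,-)$ and $(-,+)$. Use each hub in at most one link. The resulting graph $B$ has maximum degree at most three, and its subdivision $\Gamma$ has $O(tL)\le t\ell^{13}$ nodes.

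For $\xi\in\{0,1\}^{V(B_0)}$, define a stable set $I_\xi$ of $\Gamma$ as follows. In the chain of $a$, take the positive hubs if $\xi_a=1$ and the negative hubs otherwise. In each thread whose end hubs are not both taken, take $L/2$ alternate nodes, avoiding the neighbor of any taken hub. Leave the other threads empty.

Let $Z_\xi$ consist of the nodes $v\in I_\xi$ with $\varphi(v)\notin g(\varphi(I_\xi)\cup R)$, together with all nodes that receive the same block as a neighbor. By Lemma 6,
$$\mathbb E|Z_\xi|\le t\ell^{13}(\ell^{-30}+9/D)\le t/(2\ell^2).$$
Fix all random choices so that the average of $|Z_\xi|$ over $\xi$ is at most $t/(2\ell^2)$. Then $|Z_\xi|\le t/\ell^2$ for at least half the vectors $\xi$.

Since $|V(\Gamma)|<\nu$, there are at most $2^{t/\ell}$ node sets of that size. Hence one such set $Z$ equals $Z_\xi$ for all $\xi$ in a family $\Xi$ of at least $2^{0.9t}$ vectors. For each $\xi\in\Xi$, some partition in $Q$ contains $\varphi(I_\xi\setminus Z)$.

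By Sauer's lemma, $\Xi$ takes all possible values on some set of at least $t/5$ nodes of $B_0$. Remove a node from this set if $Z$ contains a hub of its chain or meets a thread attached to such a hub. At most $2|Z|$ nodes are removed. The remaining set $S$ has at least $t/6$ elements.

We claim that $B_0[S]$ contains a $1/10$-expander on at least $t/7$ nodes. Put $k=t/100$, so that $|S|\ge16k$. By the choice of $B_0$, every $Y\subseteq S$ with $k\le|Y|\le|S|/2$ has at least $|S|-|Y|-k\ge7k$ neighbors in $S\setminus Y$.

Let $X\subseteq S$ be a largest set with $|X|\le2k$ that has at most $|X|$ neighbors in $S\setminus X$. Then $|X|<k$. In $B_0[S\setminus X]$, a nonempty set $Y$ with $|Y|\le k$ has more than $|Y|$ outside neighbors, since otherwise $X\cup Y$ would contradict the choice of $X$. A larger set $Y$ containing at most half the nodes has at least $6k\ge|Y|/10$ outside neighbors. This proves the claim.

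By [6] and [9], the graph $B_0[S]$ therefore has a minor $H$ with
$$\operatorname{xc}(\mathrm{STAB}(H))\ge2^{\Omega(t/\log^{\kappa+1}t)}\ge2^{\Omega(s\ell^2)}>2^s.\tag{11}$$
Represent the nodes of $H$ by disjoint connected *branch sets* in $B_0[S]$. Let $\Gamma'\subseteq\Gamma$ be the subdivision of the following parts of $B$:

- the chains of all nodes in branch sets;
- the links $(+,-)$ and $(-,+)$ for every edge inside a branch set;
- for each edge of $H$, one link $(+,+)$ between the corresponding branch sets.

The graph $\Gamma'$ avoids $Z$, so its adjacent nodes receive distinct intersecting blocks. The linear map $x\mapsto(x_{\varphi(v)})_{v\in V(\Gamma')}$ thus sends $Q$ onto a polytope $Q'\subseteq\mathrm{STAB}(\Gamma')$.

We now impose two sets of equations. First, require the coordinates on each thread to sum to $L/2$. This defines a face of $\mathrm{STAB}(\Gamma')$, and no stable set in this face contains both end hubs of a thread. Second, require consecutive hubs of each chain to sum to 1. This defines a face $\mathcal F$ of the first face.

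At a vertex of $\mathcal F$, every chain contains exactly its positive hubs or exactly its negative hubs. The links $(+,-)$ and $(-,+)$ force the same choice throughout a branch set. The links $(+,+)$ force the branch sets with positive choice to form a stable set of $H$. Reading one positive hub from each branch set therefore maps $Q'\cap\mathcal F$ into $\mathrm{STAB}(H)$.

This map is onto. Given a stable set of $H$, choose $\xi\in\Xi$ equal to 1 on its branch sets and to 0 on the other branch sets. Then $I_\xi\cap V(\Gamma')$ lies in $\mathcal F$. It is a maximal stable set of $\Gamma'$, because all its threads are full and every omitted hub is next to a taken hub on its chain. Some partition in $Q$ contains all its blocks. The image of that partition in $Q'$ is a stable set containing $I_\xi\cap V(\Gamma')$, and so equals it.

Thus $\mathrm{STAB}(H)$ is obtained from $Q$ by linear maps and added equations. Hence $\operatorname{xc}(\mathrm{STAB}(H))\le2^s$, contradicting (11). Assumption (6) is false, and the proposition follows. $\square$
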